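# SECRET PROBES: LOWER AND UPPER BOUNDS FOR PRIVATE k-PCA WITH FEW MATRIX–VECTOR PRODUCTS PER SAMPLE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Stochastic $k$-PCA asks for the top $k$ eigenvectors of a $d\times d$ matrix $\Sigma$, given $n$ independent noisy copies of it. The private deflation algorithm of Düngler and Sanyal multiplies each copy by a single vector, and its privacy cost is linear in $k$. They suggest that reusing samples could lower this cost. We show that the cost also depends on a second resource, the secrecy of the vectors. Suppose each sample is multiplied by $b\le k$ vectors, and the algorithm remains $(\varepsilon,\delta)$-private after publishing $N$ candidates for their span. For light-tailed noise of known scale $\sigma$ and eigengap $\Delta$, the optimal error, capped at 1, is

$$\tilde\Theta\left(\frac{\sigma}{\Delta}\left(\sqrt{\frac{dk}{bn}}+\frac{d\sqrt k}{\varepsilon n}+\frac{dk}{n\sqrt{b\min\{\varepsilon^2N,\log 2N\}}}\right)\right).$$

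This holds when $\|\Sigma\|_2=O(\Delta)$, $k\le d/2$, $\varepsilon\le1$, $\delta\le\varepsilon^2/d$, and $n$ exceeds an explicit threshold. With one public vector per sample, the linear dependence on $k$ is therefore unavoidable. With one secret vector, the privacy term is the same as with unrestricted access to the samples. The upper bound rests on a new mechanism that subtracts the Gram matrix of the responses from the covariance of its noise.

## 1 Introduction

In stochastic $k$-PCA we receive independent matrices $A_1,\dots,A_n\in\mathbb R^{d\times d}$ with a common mean $\Sigma$. We seek a $k$-dimensional subspace that captures a $1-\zeta^2$ fraction of the largest possible variance. Write $\sigma$ for the scale of the noise $A_i-\Sigma$, $\lambda_1$ for the top eigenvalue of $\Sigma$, and $\Delta$ for the gap after its $k$-th eigenvalue.

For $k=1$, Liu et al. [2022] gave a differentially private algorithm whose privacy noise shrinks with $\sigma$. Düngler and Sanyal [2025] extended it to general $k$ by deflation. For isotropic noise, their algorithm k-DP-PCA has error

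$$\zeta=\tilde O\left(\frac{\sigma}{\Delta'}\left(\sqrt{\frac{dk}{n}}+\frac{dk}{\varepsilon n}\right)\right),\tag{1}$$

where $\Delta'\le\Delta$ is the smallest of the first $k$ gaps. They ask whether the factor $k$ is an artifact, and they point to sample reuse as a possible remedy.

Their later block method [Düngler and Sanyal, 2026] multiplies every sample by $k$ vectors and saves a factor $\sqrt k$ in both terms, provided $n\gtrsim k^{3/2}d/\varepsilon$. Gu et al. [2026] reuse samples to obtain gap-free bounds for $k=1$. The known lower bounds [Liu et al., 2022, Cai et al., 2024, Li et al., 2024, Feldman et al., 2026] allow unrestricted access to the samples, so they cannot tell us whether reuse is needed.

We measure reuse by the number $b$ of products $A_iw$ taken with each sample, and we call $w$ a *probe*. The algorithm k-DP-PCA has $b=1$. Its probes are also *public*: they are its iterates, and its privacy proof covers the release of all of them. The following consequence of our results shows that this second feature matters.

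**Example 1.1.** *Let $A_i$ be a matrix available only through costly products, such as the Hessian of one user's loss. Take $\varepsilon=1$, $\delta=d^{-2}$, $\lambda_1=O(\Delta)$, $\sigma=\Delta/k$, and $n=d\operatorname{polylog}d$ with a large enough exponent. Every algorithm with one public probe per sample has worst-case error $\tilde\Omega(1)$. This remains true if the samples are first shuffled in secret. One secret Gaussian probe per sample gives error $\tilde O(1/\sqrt k)$, which cannot be improved beyond logarithms even by reading every entry of every sample.*

**Our Contribution** *For $\lambda_1=O(\Delta)$ and the parameter range of Corollary 2.1.1, we determine the optimal error of private stochastic $k$-PCA, up to logarithmic factors, as a function of both the number of probes per sample and their secrecy.*

The technical work has three parts.

First, we prove a lower bound that allows arbitrary adaptivity, memory and number of passes (Appendix B). It combines the score form of the fingerprinting method [Bun et al., 2014, Cai et al., 2023] with the Gaussian conditioning used in matrix–vector query lower bounds [Simchowitz et al., 2018].

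Second, we prove a privacy amplification theorem for secret Gaussian probes (Appendix C). Each sample contributes an outer product of norm about $R\sqrt k$, yet noise calibrated to sensitivity $R$ suffices, for arbitrary bounded responses. The closest earlier results amplify privacy by a secret choice of coordinates or rounds [Chen et al., 2023, Feldman and Shenfeld, 2025]. Those choices come from a short public list, and our lower bound shows that a short list cannot give the rate of Example 1.1. Secret Gaussian sketches have also been used for privacy [Blocki et al., 2012, Hu et al., 2026], there applied linearly to a data matrix or an aggregate. We see only the response to the probe and must clip it, so the response may depend on the probe nonlinearly.

Third, we build a one-pass algorithm from this mechanism (Appendix D).

## 2 Problem formulation and Main Theorem

We write $\|\cdot\|_2$ for the operator norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product.

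**Assumption A.** The matrices $A_1,\dots,A_n\in\mathbb R^{d\times d}$ are independent and satisfy the following, for some $\sigma>0$ and a fixed $a\ge1/2$.

A.1 $\mathbb E[A_i]=\Sigma\succeq0$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ and $\Delta:=\lambda_k-\lambda_{k+1}>0$. We set $\kappa:=\lambda_k/\Delta$.

A.2 For all unit vectors $u,v$, we have $\mathbb E\exp\big((|u^\top(A_i-\Sigma)v|/\sigma)^{1/a}\big)\le2$.

Condition A.2 is the tail condition of Düngler and Sanyal with $\sigma=K\gamma\lambda_1$ and the usual constant 2 on the right. Constants $c,C$ may depend on $a$. Tildes hide factors polylogarithmic in $n$, $d$, $1/\varepsilon$, $1/\delta$ and $2+\lambda_1/\sigma$.

**Definition 1** ([Dwork et al., 2006])**.** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(S)\in\mathcal E]\le e^\varepsilon\Pr[\mathcal A(S')\in\mathcal E]+\delta$ for all events $\mathcal E$ and all inputs $S,S'$ that differ by replacing one sample.

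**Definition 2** ([Düngler and Sanyal, 2025])**.** A matrix $U\in\mathbb R^{d\times k}$ with orthonormal columns is $\zeta$-useful if $\langle UU^\top,\Sigma\rangle\ge(1-\zeta^2)\sum_{i\le k}\lambda_i$.

**Definition 3.** A *$(b,N)$-algorithm* accesses each $A_i$ through at most $b$ products $A_iw$, chosen adaptively and in any order. Besides $U$, it outputs for each $i$ a list $\mathcal L_i$ of at most $N$ subspaces of dimension at most $b$. One of these must contain all probes applied to $A_i$. Privacy is required of the joint output $(U,\mathcal L_1,\dots,\mathcal L_n)$. For $N=\infty$ no lists are output.

Thus $\log_2N$ counts the bits about each sample's probes that stay secret. As analysed by its authors, k-DP-PCA is a $(1,1)$-algorithm. Shuffling the samples and then releasing all iterates gives a $(1,n)$-algorithm. Define

$$\phi:=\min\left\{\varepsilon\sqrt k,\ \varepsilon\sqrt{bN},\ \sqrt{b\log 2N}\right\}.$$

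**Theorem 2.1** (Main Theorem)**.** *Let $1\le b\le k\le d/2$, $N\in\mathbb N\cup\{\infty\}$, $\varepsilon\in(0,1]$ and $\delta\in(0,1)$.*

*(i) Lower bound. Let $\delta\le\varepsilon^2/d$, and fix $\sigma$ and any spectrum with $\Delta>0$. Suppose an $(\varepsilon,\delta)$-DP $(b,N)$-algorithm is $\zeta$-useful with probability $0.99$ on all bounded, symmetric, i.i.d. inputs that satisfy Assumption A with these parameters. Then*

$$\zeta\ge c\sqrt{\frac{\Delta}{\lambda_1}}\,\min\left\{1,\ \frac{\sigma}{\lambda_1-\lambda_d}\left(\sqrt{\frac{dk}{bn}}+\frac{dk}{\phi n}\right)\right\}.$$

*Algorithms with unrestricted access obey this bound with $b=k$ and $N=\infty$.*

*(ii) Upper bound. Algorithm 3, given $\sigma,a,\lambda_1,\kappa$, is a one-pass $(b,N)$-algorithm that is $(\varepsilon,\delta)$-DP on all inputs. Suppose Assumption A holds and*

$$n\ge\tilde\Omega\left(\kappa\left(\frac db+\frac{k\sqrt d}{\phi}\right)\right),\tag{2}$$

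*with a large enough hidden factor. Then with probability $0.99$ its output is $\zeta$-useful, where*

$$\zeta=\tilde O\left(\frac{\sigma}{\Delta}\left(\sqrt{\frac{dk}{bn}}+\sqrt\kappa\,\frac{dk}{\phi n}\right)\right).$$

*For $N=\infty$, the only dependence on $\delta$ is a factor $\sqrt{\log(e/\delta)}$ on the two terms containing $\phi$.*

The two bounds meet when the gap is a constant fraction of $\lambda_1$.

**Corollary 2.1.1** (Optimal rates)**.** *In the setting of Theorem 2.1, let $\lambda_1=O(\Delta)$, let $\delta\le\varepsilon^2/d$, and assume (2). The optimal error is $\tilde\Theta(\min\{1,\mathcal R\sigma/\Delta\})$, where $\mathcal R=\sqrt{dk/(bn)}+dk/(\phi n)$. In particular:*

| Access to each sample | $\mathcal R$, up to logarithms |
|---|---|
| one public probe, $N=1$ | $\sqrt{dk/n}+dk/(\varepsilon n)$ |
| one probe from a list, $k\le N\le n$ | $\sqrt{dk/n}+d\sqrt k/(\varepsilon n)+dk/n$ |
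| one secret probe, $N=\infty$ | $\sqrt{dk/n}+d\sqrt k/(\varepsilon n)$ |
| unrestricted | $\sqrt{d/n}+d\sqrt k/(\varepsilon n)$ |

For these spectra, the first row shows how far (1) can be improved within the access model of k-DP-PCA. One can replace $\Delta'$ by $\Delta$, and nothing further is possible beyond logarithms.

More generally, $b$ public probes lose a factor $\sqrt{k/b}$ in $\mathcal R$ against unrestricted access. With secret probes, $b=\min\{k,\lceil\varepsilon^2n/d\rceil\}$ already attains the unrestricted rate. This is a single probe when $n\le d/\varepsilon^2$. The optimal privacy term requires $\log 2N=\tilde\Omega(\varepsilon^2k/b)$, whereas a shuffle hides only $\log_2 n$ bits per sample. Finally, for $b=k$, condition (2) reads $n\ge\tilde\Omega(d/k+\sqrt{dk}/\varepsilon)$, compared with $k^{3/2}d/\varepsilon$ for the block method of Düngler and Sanyal [2026].

The results have the following limits.

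- The bounds do not match in their dependence on $\lambda_1/\Delta$.
- Our algorithm is given $\sigma$ and does not estimate it.
- We treat the worst case $V\asymp d\sigma^2/\lambda_1^2$ of the matrix variance parameter $V$ used in earlier work, and gain nothing when $V$ is smaller.
- The hard instances have full-rank noise. An algorithm promised rank-one samples $xx^\top$ can recover each one from a single generic product.

## 3 Algorithm and Proof Sketch

**Lower bound.** We rotate $\Sigma$ by a small random rotation and add Gaussian noise. Integration by parts shows that an accurate output has total correlation of order $\sigma dk$ with the noise matrices. The unprobed part of a sample contributes nothing to this correlation. An attacker who holds a list of candidate probes can therefore restrict the membership test to those candidates. This lowers the variance of the test and forces a larger error.

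**Upper bound.** Let $p=2k$. A step of the block power method needs $\Sigma Q$ for some $Q\in\mathbb R^{d\times p}$. For a standard Gaussian $\Omega\in\mathbb R^{p\times b}$, the matrix $(A_iQ\Omega)\Omega^\top/b$ is an unbiased estimate of $\Sigma Q$ that costs $b$ products. Algorithm 1 releases a sum of such terms. Its subscript $+$ denotes the positive part of a symmetric matrix.

**Algorithm 1** ProbeSum

**Input:** maps $f_1,\dots,f_m:\mathbb R^{p\times b}\to\mathbb R^{d\times b}$ with $\|f_i(\cdot)\|_F\le R$, and parameters $\tau,s,N$

1. For each $i$, publish a codebook $\mathcal C_i$ of $N$ independent standard Gaussian $p\times b$ matrices, and secretly pick a uniform $\Omega_i\in\mathcal C_i$. If $N=\infty$, draw a secret standard Gaussian $\Omega_i$ instead.
2. Set $Y_i\leftarrow f_i(\Omega_i)$ and $S\leftarrow\sum_iY_iY_i^\top$.
3. With probability $1-\pi(\|S\|_2/\tau^2)$, where $\pi(x)=1/(1+e^{8s(x-1/4)})$, **return** $\perp$.
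4. **Return** $\sum_iY_i\Omega_i^\top+(\tau^2I-S)_+^{1/2}G$, with $G\in\mathbb R^{d\times p}$ standard Gaussian.

To see why $S$ is subtracted, take $b=1$ and $N=\infty$. Let $f_1$ be a constant $y$ of norm $R$, and let the other maps vanish. With plain noise $\tau G$, the component of the output along $y$ would have law $\mathcal N(0,(\tau^2+R^2)I_p)$. Its norm reveals the sample unless $\tau\gtrsim Rk^{1/4}$. In Line 4 this excess variance cancels exactly. For a general map, the cancellation turns Hermite polynomials of the output into Hermite polynomials of the probe. Their orthogonality then bounds the privacy loss with no dependence on $k$.

Line 3 is a form of propose-test-release [Dwork and Lei, 2009]. Completing a covariance to the identity is a device from average-case reductions [Brennan and Bresler, 2020], and the codebooks follow the soft covering idea of Wyner [1975].

To make the noise scale with $\sigma$, Algorithm 2 recentres repeatedly, as in Biswas et al. [2020]. Let $\mathrm{clip}_R$ be the projection onto the Frobenius ball of radius $R$, and let $C_1$ be the constant of Theorem C.3. For a large constant $C$, set

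$$\ell=\left\lceil C\log\frac{nd(2+\lambda_1/\sigma)}{\varepsilon}\right\rceil,\qquad s=\ell+\log\frac1\delta,\qquad g=\begin{cases}\sqrt s&N=\infty,\\ s^2&N<\infty.\end{cases}$$

**Algorithm 2** ProbeProduct$(Q,m)$

1. Set $M\leftarrow0$ and $r\leftarrow\lambda_1$.
2. **Repeat** $\ell$ times, each time on $m$ fresh samples:
   - $R\leftarrow\ell^{a+2}\sqrt{bk}\,(r+\sigma\sqrt d)$
   - $\tau\leftarrow\ell^{a+2}\sqrt{mb}\,(r+\sigma\sqrt k)+C_1gR\sqrt{pb}/\phi$
   - $Z\leftarrow$ ProbeSum with $f_i(\Omega)=\mathrm{clip}_R(A_iQ\Omega-M\Omega)$
   - if $Z\ne\perp$, set $M\leftarrow M+Z/(mb)$
   - $r\leftarrow\ell\sqrt d\,\tau/(mb)$
3. **Return** $M$.

**Algorithm 3** Probe-PCA

1. Set $T\leftarrow\ell\lceil2\kappa\rceil$, $m\leftarrow\lfloor n/(2T\ell)\rfloor$ and $m'\leftarrow\lfloor n/(2\ell)\rfloor$.
2. Let $Q$ be an orthonormal basis for the range of a standard Gaussian $d\times p$ matrix.
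3. **Repeat** $T$ times: replace $Q$ by an orthonormal basis of a $p$-dimensional space containing the range of ProbeProduct$(Q,m)$.
4. Set $M\leftarrow$ ProbeProduct$(Q,m')$.
5. **Return** $Q$ times the matrix of the top $k$ eigenvectors of $(Q^\top M+M^\top Q)/2$.

Algorithm 3 is an oversampled noisy power method [Hardt and Price, 2014]. We analyse it by a martingale argument in the style of Huang et al. [2021].

# Appendix

## A Mathematics Preliminaries

For a random scalar or matrix $X$, write $\|X\|_{L^s}=(\mathbb E\|X\|_2^s)^{1/s}$. Markov's inequality gives $\Pr[\|X\|_2>e\|X\|_{L^s}]\le e^{-s}$.

**Lemma A.1** ([Davidson and Szarek, 2001])**.** *Let $G$ be a standard Gaussian $q\times q'$ matrix with $q\ge q'$, and let $x\ge0$. Each of the events $\|G\|_2>\sqrt q+\sqrt{q'}+x$ and $s_{\min}(G)<\sqrt q-\sqrt{q'}-x$ has probability at most $e^{-x^2/2}$.*

**Lemma A.2** ([Chen et al., 2012, Theorem A.1], after symmetrization and dilation)**.** *Let $Z_1,\dots,Z_m$ be independent matrices with at most $d$ rows and columns, and let $\ell\ge2\log(3dm)$. Put $v^2=\max\{\|\sum\mathbb EZ_iZ_i^\top\|_2,\|\sum\mathbb EZ_i^\top Z_i\|_2\}$. Then*

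$$\Big\|\sum(Z_i-\mathbb EZ_i)\Big\|_{L^\ell}\le C\sqrt\ell\,v+C\ell\max_i\|Z_i\|_{L^\ell}.$$

*If all $Z_i\succeq0$, then $\|\sum Z_i\|_{L^\ell}\le2\|\sum\mathbb EZ_i\|_2+C\ell\max_i\|Z_i\|_{L^\ell}$.*

**Lemma A.3** (Matrix Azuma [Tropp, 2012])**.** *A sum of $t$ martingale differences in $\mathbb R^{q\times q'}$, each of operator norm at most $B$, has norm at least $x$ with probability at most $(q+q')e^{-x^2/(8tB^2)}$.*

Define the symmetric Hermite tensors $\mathrm{He}_j$ by

$$e^{\langle T,z\rangle-\|T\|_F^2/2}=\sum_{j\ge0}\frac{1}{j!}\langle T^{\otimes j},\mathrm{He}_j(z)\rangle.$$

For a function $h$ that is square integrable under the standard Gaussian measure, let $h^{(j)}$ be its projection onto the span of the entries of $\mathrm{He}_j$.

**Lemma A.4** (Isometry and hypercontractivity [Janson, 1997])**.** *For standard Gaussian $G$ and any tensor $B$, we have $\mathbb E\langle B,\mathrm{He}_j(G)\rangle^2\le j!\|B\|_F^2$, with equality for symmetric $B$. For $s\ge2$, we have $\|h\|_{L^s}^2\le\sum_j(s-1)^j\|h^{(j)}\|_{L^2}^2$.*

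**Lemma A.5.** *Let $H$ be symmetric, with top-$k$ projector $P$ and $k$-th gap at least $\Delta$. Every rank-$k$ projector $\hat P$ satisfies $\langle P-\hat P,H\rangle\ge\frac\Delta2\|P-\hat P\|_F^2$.*

*Proof.* $P$ is also a top-$k$ projector of $H-\Delta P$. Hence $\langle P-\hat P,H\rangle\ge\Delta\langle P-\hat P,P\rangle=\frac\Delta2\|P-\hat P\|_F^2$. □

## B Fingerprinting with Few Probes

Let $\mathbb S$ be the Euclidean space of symmetric $d\times d$ matrices. In this section $A_i=\Sigma+\sigma_0G_i$, where the $G_i$ are independent standard Gaussians in $\mathbb S$.

For a subspace $\mathcal W\subseteq\mathbb R^d$ with projector $\Pi$, set $\mathcal P_{\mathcal W}X=X-(I-\Pi)X(I-\Pi)$. This is an orthogonal projection of $\mathbb S$. The matrices $\mathcal P_{\mathcal W}X$ and $X\Pi$ determine each other, and

$$\|\mathcal P_{\mathcal W}X\|_F^2\le2\|X\Pi\|_F^2\le2\dim(\mathcal W)\|X\|_2^2.\tag{3}$$

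**Lemma B.1.** *Fix $\Sigma$ and a $(b,N)$-algorithm. Let $\mathcal F$ be generated by its coins and the answers it receives, and let $\mathcal W_i$ be the span of its probes to $A_i$.*

*(a) If $H\in\mathbb S$ is bounded, $\mathcal W\supseteq\mathcal W_i$, and both are $\mathcal F$-measurable, then $\mathbb E\langle H,G_i\rangle=\mathbb E\langle\mathcal P_{\mathcal W}H,G_i\rangle$.*

*(b) $\mathbb E\|\sum_i\mathcal P_{\mathcal W_i}G_i\|_F^2\le nbd$.*

*Proof.* We claim the following at every stage, with $\mathcal W_i$ denoting the current spans. Given the history, the residuals $G_i-\mathcal P_{\mathcal W_i}G_i$ are independent standard Gaussians on the spaces $\ker\mathcal P_{\mathcal W_i}$.

This holds at the start. The next probe is determined by the history. It reveals the projection of one residual onto a known subspace of dimension at most $d$. The complementary projection is independent of what is revealed, so the claim persists.

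It follows that $\sum_i\mathcal P_{\mathcal W_i}G_i$ is a martingale with at most $nb$ increments, each of second moment at most $d$. This proves (b). For (a), the matrix $G_i-\mathcal P_{\mathcal W}G_i$ is an $\mathcal F$-measurable linear image of the final residual, so its conditional mean is zero. □

**Lemma B.2.** *Fix $\Sigma$. Let $O$ be the output of an $(\varepsilon,\delta)$-DP algorithm, with $\varepsilon\le1$ and $\delta\le\varepsilon^2/d$. If $H_1(O),\dots,H_N(O)\in\mathbb S$ have Frobenius norm at most $B$, then*

$$\mathbb E\max_{j\le N}\langle H_j(O),G_i\rangle\le CB(\varepsilon+\sqrt{\log N}).$$

*Proof.* Let $O'$ be the output after $G_i$ is replaced by an independent copy. Let $\mu$ and $\mu'$ be the densities of $(O,G_i)$ and $(O',G_i)$ with respect to a common measure. Pointwise,

$$|\mu-\mu'|\le(e^\varepsilon-1)\mu'+(\mu-e^\varepsilon\mu')_++(\mu'-e^\varepsilon\mu)_+.$$

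By privacy, each of the last two terms has mass at most $\delta$. Each is also dominated by $\mu$ or $\mu'$. Since $\mathbb E\|G_i\|_F\le d$ and $\operatorname{Var}\|G_i\|_F\le1$, Cauchy–Schwarz bounds the integral of $\|G_i\|_F$ against either term by $\delta d+\sqrt\delta\le2\varepsilon$.

Let $F$ be the maximum in the statement, so that $|F|\le B\|G_i\|_F$. Under $\mu'$, and given $O'$, it is a maximum of $N$ centred Gaussians of variance at most $B^2$. Thus $\mathbb E_{\mu'}F\le B\sqrt{2\log N}$ and $\mathbb E_{\mu'}|F|\le B\sqrt{2\log2N}$. Therefore

$$\mathbb E_\mu F\le B\big(\sqrt{2\log N}+2\varepsilon\sqrt{2\log2N}+4\varepsilon\big).\qquad\square$$

**Proof of Theorem 2.1(i).** We may assume $\zeta>0$. Set $\alpha=120\zeta\sqrt{\lambda_1/\Delta}$ and $\Gamma=\lambda_1-\lambda_d$. If $\alpha>1/10$ we are done, so assume $\alpha\le1/10$.

*Step 1: the instances.* For $\theta\in\mathbb R^{(d-k)\times k}$, let

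$$J(\theta)=\begin{pmatrix}0&-\theta^\top\\ \theta&0\end{pmatrix},\qquad\Sigma_\theta=e^{J(\theta)}\operatorname{diag}(\lambda_1,\dots,\lambda_d)\,e^{-J(\theta)}.$$

Take $A_i=\Sigma_\theta+\sigma_0G_i$ with $\sigma_0=c\sigma$. Conditioning every $G_i$ on $\|G_i\|_2\le C\sqrt{d+\log n}$ preserves its zero mean and changes the joint law by at most $0.001$ in total variation. Each $u^\top G_iv$ has variance at most 1, so the conditioned input satisfies Assumption A when $c$ is small. The algorithm therefore succeeds with probability at least $0.989$ on the unconditioned input, which we use from now on.

Draw the entries of $\theta$ independently from $\mathcal N(0,\eta^2)$, with $\eta=\alpha/(6\sqrt{d-k})$. By Lemma A.1, $\|\theta\|_2\le\alpha$ except with probability $e^{-8}$. Let $\mathcal B$ be the event that this bound or the algorithm fails. Then $\Pr[\mathcal B]\le0.02$.

*Step 2: accuracy forces correlation.* Let $\hat\theta$ be the Frobenius projection of the lower left block of $UU^\top$ onto the convex set $\{\|\cdot\|_2\le\alpha\}$.

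The lower left block of the top-$k$ projector of $\Sigma_\theta$ is obtained from $\theta$ by replacing each singular value $x$ with $\sin x\cos x$. Also $|x-\sin x\cos x|\le\frac23x^3$. Outside $\mathcal B$, Lemma A.5 therefore gives

$$\|\hat\theta-\theta\|_F\le\zeta\sqrt{k\lambda_1/\Delta}+\tfrac23\alpha^3\sqrt k\le u/10,\qquad\text{where }u:=\alpha\sqrt k/6=\eta\sqrt{(d-k)k}.$$

We always have $\|\hat\theta\|_F\le6u$. The variable $\chi=\|\theta\|_F/u$ satisfies $\mathbb E\chi^2=1$ and $\mathbb E\chi^4\le3$. By Hölder's inequality,

$$\frac{\mathbb E\langle\hat\theta,\theta\rangle}{u^2}\ge1-\frac1{10}-\mathbb E[\chi^21_{\mathcal B}]-6\,\mathbb E[\chi1_{\mathcal B}]\ge0.9-\sqrt{0.06}-6\cdot3^{1/4}(0.02)^{3/4}\ge\frac15.$$

Gaussian integration by parts gives $\mathbb E\langle\hat\theta,\theta\rangle=\eta^2\,\mathbb E\operatorname{div}_\theta\mathbb E[\hat\theta\mid\theta]$. Since $\hat\theta$ is bounded, we may compute the divergence by differentiating the density of the samples. Let $H$ be the derivative of $\theta\mapsto\Sigma_\theta$ in the direction $\hat\theta$. The divergence equals $\sigma_0^{-1}\sum_i\mathbb E[\langle H,G_i\rangle\mid\theta]$. Hence

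$$\sum_{i=1}^n\mathbb E\langle H,G_i\rangle\ge\frac{\sigma_0dk}{10}.\tag{4}$$

*Step 3: the size of $H$.* The derivative of $e^J$ in a direction $J'$ is $\int_0^1e^{xJ}J'e^{(1-x)J}dx$, and both exponentials are orthogonal. Subtracting $\frac{\lambda_1+\lambda_d}2I$ from $\Sigma_\theta$ leaves a matrix of norm $\Gamma/2$ and does not change $H$. It follows that

$$\|H\|_2\le\Gamma\alpha,\qquad\|H\|_F\le\Gamma\alpha\sqrt{2k}.$$

*Step 4: upper bounds on the correlation.* Condition on $\theta$, so that $H$ is a function of the output. Lemma B.1 and Cauchy–Schwarz bound the left side of (4) by

$$\Gamma\alpha\sqrt{2k}\,\sqrt{nbd}.\tag{5}$$

We also bound each summand in three ways. The last two apply when $N$ is finite.

- Lemma B.2 for the single matrix $H$ gives $C\Gamma\alpha\,\varepsilon\sqrt k$.
- Let $\mathcal W$ be the sum of all subspaces in $\mathcal L_i$. It is a function of the output and has dimension at most $bN$. Lemma B.1(a), (3), and Lemma B.2 for the single matrix $\mathcal P_{\mathcal W}H$ give $C\Gamma\alpha\,\varepsilon\sqrt{bN}$.
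- Apply Lemma B.1(a) to a member of $\mathcal L_i$ that contains $\mathcal W_i$. This bounds the summand by $\mathbb E\max_{\mathcal W\in\mathcal L_i}\langle\mathcal P_{\mathcal W}H,G_i\rangle$. By (3) and Lemma B.2, this is at most $C\Gamma\alpha\sqrt{b\log2N}$.

So the left side of (4) is also at most $C\Gamma\alpha\phi n$. Together with (5), this yields

$$\alpha\ge c\,\frac\sigma\Gamma\left(\sqrt{\frac{dk}{bn}}+\frac{dk}{\phi n}\right),$$

which is the claim.

With unrestricted access, the first of the three bounds still holds. Moreover, $H$ lies in a subspace of dimension at most $dk$ that depends only on $\theta$. Projecting $\sum_iG_i$ onto this subspace gives (5) with $b=k$. □

## C Privacy Amplification by Secret Probes

Let $F:\mathbb R^{p\times b}\to\mathbb R^{d\times b}$ be any measurable map with $\|F(\cdot)\|_F\le\rho$. Fix $s\ge2$, put $t=s\rho^2$, and assume $bt\le1/8$. For independent standard Gaussians $\Omega$ and $G$, consider

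$$Z=F\Omega^\top+(I-FF^\top)^{1/2}G,\qquad F=F(\Omega).\tag{6}$$

Let $L_\Omega$ be the density of $Z$ given $\Omega$ with respect to the standard Gaussian measure, and let $L=\mathbb E_\Omega L_\Omega$. Norms of these densities are taken under the standard Gaussian measure.

For $0\preceq K\prec I$, a Gaussian integral shows that the density of $\mathcal N(\mu,I-K)$ has squared $L^2$ norm $\det(I-K^2)^{-1/2}e^{\mu^\top(I+K)^{-1}\mu}$. We apply this with $K=FF^\top\otimes I_p$ and $\mu=F\Omega^\top$. Whenever $\rho^2\le1/2$, it gives

$$\|L_\Omega\|_{L^2}^2\le(1-\rho^4)^{-p/2}e^{\rho^2\|\Omega\|_2^2}\le e^{\rho^2X},\qquad X:=p+\|\Omega\|_2^2.\tag{7}$$

By Lemma A.1, $X$ is stochastically dominated by $9p+4\xi$, where $\xi$ is a standard exponential variable. In particular $L\in L^2$.

The next lemma is the key step. Its bound involves neither $p$ nor $d$.

**Lemma C.1.** $\|L-1\|_{L^s}^2\le2bt$.

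*Proof.* Given $\Omega$, the variable $\langle T,Z\rangle$ is Gaussian with mean $\langle T^\top F,\Omega\rangle$ and variance $\|T\|_F^2-\|T^\top F\|_F^2$. Therefore

$$\mathbb E\big[e^{\langle T,Z\rangle-\|T\|_F^2/2}\mid\Omega\big]=e^{\langle T^\top F,\Omega\rangle-\|T^\top F\|_F^2/2}.$$

Both sides are Hermite generating functions. We compare their terms of degree $j$ in $T$, and use that the powers $T^{\otimes j}$ span the symmetric tensors. For every symmetric tensor $B$, this gives

$$\mathbb E[\langle B,\mathrm{He}_j(Z)\rangle\mid\Omega]=\sum_{\mathbf x\in[d]^j}\sum_{\mathbf z\in[b]^j}\Big(\prod_{i=1}^jF_{x_iz_i}\Big)\,\psi_{\mathbf{xz}}(\Omega),\tag{8}$$

where

$$\psi_{\mathbf{xz}}(\Omega)=\sum_{\mathbf y\in[p]^j}B_{(x_1,y_1),\dots,(x_j,y_j)}\,\mathrm{He}_j(\Omega)_{(y_1,z_1),\dots,(y_j,z_j)}.$$

Applying Lemma A.4 for each pair $(\mathbf x,\mathbf z)$ and summing gives $\sum_{\mathbf x,\mathbf z}\mathbb E\psi_{\mathbf{xz}}^2\le b^jj!\|B\|_F^2$. The squares of the products in (8) sum to $\|F\|_F^{2j}\le\rho^{2j}$. Cauchy–Schwarz over $(\Omega,\mathbf x,\mathbf z)$ now yields

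$$|\mathbb E\langle B,\mathrm{He}_j(Z)\rangle|\le(b\rho^2)^{j/2}\sqrt{j!}\,\|B\|_F.$$

The left side is the absolute inner product of $L$ with $\langle B,\mathrm{He}_j\rangle$, a function of $L^2$ norm $\sqrt{j!}\|B\|_F$. Hence $\|L^{(j)}\|_{L^2}^2\le(b\rho^2)^j$. Hypercontractivity gives $\|L-1\|_{L^s}^2\le\sum_{j\ge1}(bt)^j\le2bt$. □

**Lemma C.2.** *Let $\mathcal C$ consist of $N<\infty$ independent copies of $\Omega$, and let $L_{\mathcal C}=\frac1N\sum_{\Omega\in\mathcal C}L_\Omega$. If $st\le1/8$, then*

$$\|L_{\mathcal C}-L\|_{L^s}^2\le\frac{104\,s^2tp\,e^{9tp}}{N},$$

*where the norm also averages over $\mathcal C$.*

*Proof.* Fix $\Omega$. By (8), replacing $F$ with $\sqrt sF$ multiplies $L_\Omega^{(j)}$ by $s^{j/2}$. Hypercontractivity, followed by (7) for $\sqrt sF$, gives

$$\|L_\Omega-1\|_{L^s}^2\le\sum_{j\ge1}s^j\|L_\Omega^{(j)}\|_{L^2}^2\le e^{tX}-1\le tXe^{tX}.$$

When the norm also averages over $\Omega$, Hölder's inequality bounds its square by

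$$t\|X\|_{L^s}\|e^{tX}\|_{L^s}\le2t(9p+4s)e^{9tp}\le26\,stp\,e^{9tp}.$$

For i.i.d. real variables $h_1,\dots,h_N$, symmetrization and Khintchine's inequality give $\|\frac1N\sum(h_i-\mathbb Eh_i)\|_{L^s}\le2\sqrt{s/N}\|h_1\|_{L^s}$. Apply this to $L_\Omega(z)-1$ for each $z$, and integrate the $s$-th powers over $z$. □

**Theorem C.3** (Privacy of ProbeSum)**.** *There is an absolute constant $C_1\ge1$ with the following property. Let $b\le k$, $p=2k$, $\varepsilon\le1$ and $s\ge\log(30/(\varepsilon\delta))$. Let $g=\sqrt s$ if $N=\infty$, and $g=s^2$ otherwise. If*

$$\tau\ge C_1gR\sqrt{pb}/\phi,$$

*then Algorithm 1, including its codebooks, is $(\varepsilon,\delta)$-DP under replacement of one map $f_i$. For $N=\infty$ the condition reads $\tau\ge C_1R\sqrt{2bs}/\varepsilon$.*

*Proof.* Put $\rho^2=2R^2/\tau^2$, $t=s\rho^2$ and $c_1=2/C_1^2$. Since $\phi^2\le\varepsilon^2p$, we have $bt\le c_1\varepsilon^2$.

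Suppose $N$ is finite. Then also $st\le c_1$. Let $h=\log(1+\varepsilon^2N)$. If $\varepsilon^2N\le1$, then $\varepsilon^2N\le2h$. Otherwise $\log2N\le h+\log(2/\varepsilon^2)\le4sh$. In both cases $\phi^2/b\le4sh$, so $s^2tp\le4c_1h$. For small $c_1$, the bound in Lemma C.2 is thus at most

$$416c_1he^{h/2}/N\le416c_1(e^h-1)/N=416c_1\varepsilon^2.$$

Set $L_{\mathcal C}=L$ when $N=\infty$. With Lemma C.1, we obtain for every $N$ and every admissible $F$

$$\|L_{\mathcal C}-1\|_{L^s}\le C\sqrt{c_1}\,\varepsilon.\tag{9}$$

Let $\mathsf P$ be the law of the output, and let $\mathsf P_0$ be its law when $f_i$ is replaced by zero. We show that every event $\mathcal E$ satisfies

$$|\mathsf P(\mathcal E)-\mathsf P_0(\mathcal E)|\le\tfrac\varepsilon4\mathsf P_0(\mathcal E)+e^{-s}.\tag{10}$$

This inequality is preserved by averaging. We may therefore condition on the codebooks and probes of all other samples. Let $S_0=\sum_{j\ne i}Y_jY_j^\top$, so that $S_0\preceq S$.

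*Case 1: $\|S_0\|_2>3\tau^2/8$.* Couple the two runs by using the same codebook and the same uniform variable in Line 3. Both return $\perp$ except with probability $\pi(3/8)\le e^{-s}$. This gives (10).

*Case 2: $\|S_0\|_2\le3\tau^2/8$.* Then $K:=\tau^2I-S_0\succeq\frac{\tau^2}2I$. Subtract $\sum_{j\ne i}Y_j\Omega_j^\top$ from the released matrix and multiply by $K^{-1/2}$. Under $\mathsf P_0$ the result is standard Gaussian. Under $\mathsf P$, given $\Omega_i$, it has law (6) with $F=K^{-1/2}f_i$, and $\|F\|_F\le\rho$.

Both $\log\pi$ and $\log(1-\pi)$ are $8s$-Lipschitz, and sample $i$ changes their argument by at most $\rho^2/2$. Whatever $\Omega_i$ is, the probability of each outcome of Line 3 thus changes by a factor in $[e^{-4t},e^{4t}]$. The likelihood ratio $\mathcal D=d\mathsf P/d\mathsf P_0$ is therefore within such a factor of $1$ on $\perp$, and of $L_{\mathcal C}$ elsewhere.

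By (9), $\|\mathcal D-1\|_{L^s(\mathsf P_0)}\le\varepsilon/12$ once $C_1$ is large. Consequently

$$\mathbb E_{\mathsf P_0}(|\mathcal D-1|-\varepsilon/4)_+\le\frac{(\varepsilon/12)^s}{(\varepsilon/4)^{s-1}}\le e^{-s},$$

which gives (10).

Finally, apply (10) to the laws $\mathsf P$ and $\mathsf P'$ of two neighbouring inputs:

$$\mathsf P(\mathcal E)\le\frac{1+\varepsilon/4}{1-\varepsilon/4}\big(\mathsf P'(\mathcal E)+e^{-s}\big)+e^{-s}\le e^\varepsilon\mathsf P'(\mathcal E)+\delta.\qquad\square$$

## D Proof of the Upper Bound

Let $V_k$ hold the top $k$ eigenvectors of $\Sigma$, and let $V_\perp$ hold the others. Let $\Lambda$ and $\Lambda_\perp$ be the corresponding diagonal matrices of eigenvalues. Throughout, the constant in the definition of $\ell$ is chosen last.

The update of $r$ in Algorithm 2 can be written as $r\leftarrow\omega_mr+\nu_m/4$, where

$$\omega_m=\ell^{a+3}\left(\sqrt{\frac d{bm}}+\sqrt2C_1g\frac{k\sqrt d}{\phi m}\right),\qquad\nu_m=4\ell^{a+3}\sigma\left(\sqrt{\frac{dk}{bm}}+\sqrt2C_1g\frac{dk}{\phi m}\right).$$

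The precise form of condition (2) is that $\omega_m\le1/2$ for the value of $m$ in Algorithm 3. This implies $m\ge k$ and $\kappa\le n$.

**Lemma D.1** (Utility of ProbeProduct)**.** *Fix $Q\in\mathbb R^{d\times p}$ with orthonormal columns, and let $m\le n$ satisfy $\omega_m\le1/2$. Under Assumption A, Algorithm 2 returns $\Sigma Q+E$, and there is an event $\mathcal G$ of probability at least $1-5\ell e^{-\ell}$ on which*

$$\|E\|_2\le\nu_m,\qquad\|V_k^\top E\|_2\le\nu_m\sqrt{k/d}.$$

*Moreover, $\|\mathbb E[E1_{\mathcal G}]\|_2\le3\nu_me^{-\ell/2}$.*

*Proof.* Consider one round, and condition on the past. Suppose $D=\Sigma Q-M$ satisfies $\|D\|_2\le r$, as it does initially. Put $X_i=A_iQ-M$, which has mean $D$. The $\Omega_i$ are independent standard Gaussians for every $N$.

Let $P$ be $V_k$ or $I_d$, and let $q\in\{k,d\}$ be its number of columns. By A.2, each entry of $P^\top(X_i-D)$ has $L^{2\ell}$ norm at most $C\sigma\ell^a$. Minkowski's inequality and Gaussian moment bounds give

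$$\big\|\,\|P^\top X_i\Omega_i\|_F\big\|_{L^{2\ell}}\le C\ell^{a+1/2}\sqrt{bk}\,(r+\sigma\sqrt q),\qquad\|\Omega_i\|_{L^{2\ell}}\le C\sqrt{k\ell}.\tag{11}$$

Summing second moments of bilinear forms gives

$$\|\mathbb EX_iX_i^\top\|_2\le r^2+Ck\sigma^2,\qquad\|\mathbb EX_i^\top PP^\top X_i\|_2\le r^2+Cq\sigma^2.\tag{12}$$

*Clipping and the test.* By (11) with $q=d$ and a union bound, some response is clipped with probability at most $e^{-\ell}$. Clipping only decreases $S$, so Lemma A.2 gives

$$\|S\|_{L^\ell}\le Cmb(r^2+k\sigma^2)+CR^2/\ell^2\le\tau^2/(8e).$$

Hence $\|S\|_2\le\tau^2/8$ except with probability $e^{-\ell}$. In that case Line 3 of Algorithm 1 returns $\perp$ with probability at most $e^{-s}\le e^{-\ell}$.

*The error.* If no response is clipped and the test passes, the new error $M-\Sigma Q$ equals

$$\tilde E=\Big(\frac1{mb}\sum_iX_i\Omega_i\Omega_i^\top-D\Big)+\frac1{mb}(\tau^2I-S)_+^{1/2}G.$$

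This matrix is defined on the whole probability space and has mean zero.

Apply Lemma A.2 to $Z_i=P^\top X_i\Omega_i\Omega_i^\top/b$. Since $\mathbb E(\Omega_i\Omega_i^\top)^2=b(p+b+1)I$, (12) gives $v^2\le Cm(k/b)(r^2+q\sigma^2)$. By (11), $\|Z_i\|_{L^\ell}\le C\ell^{a+1}k(r+\sigma\sqrt q)/\sqrt b$. As $m\ge k$ and $q\ge k$, the first term of $P^\top\tilde E$ has $L^\ell$ norm at most

$$C\ell^{a+2}\sqrt{\frac k{bm}}\,(r+\sigma\sqrt q)\le C\ell^{a+2}\sqrt{\frac q{bm}}\,(r+\sigma\sqrt k)\le\frac{C\sqrt q\,\tau}{mb}.$$

By Lemma A.1, the second term has $L^\ell$ norm at most $C\sqrt{q\ell}\,\tau/(mb)$. Let $r'=\ell\sqrt d\,\tau/(mb)$ be the next radius. Then $\|P^\top\tilde E\|_{L^\ell}\le r'\sqrt{q/d}/e$.

So, except with probability $5e^{-\ell}$, the new error equals $\tilde E$ and satisfies $\|P^\top\tilde E\|_2\le r'\sqrt{q/d}$ for both choices of $P$.

*All rounds.* Let $\mathcal G$ be the event that this happens in all $\ell$ rounds. The final radius is at most $2^{-\ell}\lambda_1+\nu_m/2$. This is at most $\nu_m$, because $\nu_m\ge\sigma/\sqrt n$.

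For the last claim, condition on a history in which the first $\ell-1$ rounds succeed. In the last round, $\mathbb E[E1_{\mathcal G}]=-\mathbb E[\tilde E1_{\mathcal G^c}]$. By Cauchy–Schwarz, its norm is at most $\nu_m\sqrt{5e^{-\ell}}$. □

Define $\tan(Q)$ as the least value of $\|W\|_2$ such that the range of $Q$ contains that of $V_k+V_\perp W$. Put $\eta=\nu_m/\lambda_k$ and $\beta=\eta\sqrt{\kappa\ell}$.

**Lemma D.2.** *Suppose Assumption A holds, $\omega_m\le1/2$, and $\beta$ is below a small enough constant. Then $\tan(Q)\le C\beta$ after Line 3 of Algorithm 3, with probability at least $0.995$.*

*Proof.* Let $G_0$ be the initial Gaussian matrix. The matrix $G_0(V_k^\top G_0)^\dagger$ shows that $\tan(Q)\le\|G_0\|_2/s_{\min}(V_k^\top G_0)$ at the start. With probability $0.999$ this is at most $w_0:=C_0\sqrt{d/k}$, for an absolute constant $C_0\ge1$. Here the smallest singular value is handled by Lemma A.1 for large $k$, and by almost sure full rank for the finitely many remaining $k$.

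Split the iterations into $\ell$ epochs of $T_0=\lceil2\kappa\rceil$ steps. Suppose an epoch starts with $\tan(Q)\le w\le w_0$, witnessed by $W_0$.

At step $t$, write $V_k+V_\perp W_t=Q_tB_t$, so that $\|B_t\|_2\le1+\|W_t\|_2$. Let $E_t$ be the error of this step, and set

$$\Phi_t=V_k^\top E_tB_t\Lambda^{-1},\qquad\Psi_t=V_\perp^\top E_tB_t\Lambda^{-1},\qquad\mathcal TW=\Lambda_\perp W\Lambda^{-1}.$$

The linear map $\mathcal T$ contracts the operator norm by the factor $1-1/\kappa$. Multiplying $\Sigma Q_t+E_t$ on the right by $B_t\Lambda^{-1}(I+\Phi_t)^{-1}$ shows that the next subspace has the witness

$$W_{t+1}=(\mathcal TW_t+\Psi_t)(I+\Phi_t)^{-1}=\mathcal TW_t+\xi_t-\xi_t\Phi_t(I+\Phi_t)^{-1},\tag{13}$$

where $\xi_t=\Psi_t-(\mathcal TW_t)\Phi_t$.

Call step $t$ *good* if all earlier steps of the epoch are good, $\|W_t\|_2\le1+2w$, and the event of Lemma D.1 holds. On a good step,

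$$\|\Phi_t\|_2\le2\eta(1+w)\sqrt{k/d}\le4C_0\eta\le\tfrac12,\qquad\|\xi_t\|_2\le C\eta(1+w).$$

So the inverse in (13) exists, and the last term of (13) has norm at most $C\eta^2(1+w)$. On steps that are not good, redefine $\xi_t=0$.

Given the past, $\xi_t$ is a linear function of $E_t1_{\mathcal G}$. By Lemma D.1, its conditional mean has norm at most

$$12\eta(1+w)^2e^{-\ell/2}\le\eta(1+w)/\kappa.$$

Apply Lemma A.3 to the centred terms. For each $t\le T_0$, with probability at least $1-e^{-\ell}$,

$$\Big\|\sum_{j<t}\mathcal T^{t-1-j}\xi_j\Big\|_2\le C\eta(1+w)\sqrt{\kappa\ell}=C\beta(1+w).$$

Assume that these bounds and all the events of Lemma D.1 hold. We unroll (13) and use $\kappa\eta^2\le\beta$. By induction on $t$, every step is good and

$$\|W_t\|_2\le(1-1/\kappa)^tw+C\beta(1+w)\le1+2w.$$

At $t=T_0$ the middle expression is at most $w/2+C\beta$, which is at most $w_0$. After $\ell$ epochs we therefore have

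$$\tan(Q)\le2^{-\ell}w_0+2C\beta\le C'\beta,$$

because $\beta\ge\sigma/(\lambda_1\sqrt n)$. The total failure probability is at most $0.001+T(5\ell+1)e^{-\ell}\le0.005$. □

**Proof of Theorem 2.1(ii).**

*Privacy.* Each sample enters at most one call of ProbeSum, through the $b$ products $A_iQ\Omega_i$. The parameters of that call are functions of earlier outputs and satisfy the hypothesis of Theorem C.3. Later calls use only other samples and earlier outputs. The whole sequence of outputs is therefore $(\varepsilon,\delta)$-DP. It determines $U$. For finite $N$, it also determines the lists $\mathcal L_i=\{\operatorname{range}(Q\Omega):\Omega\in\mathcal C_i\}$, and unused samples receive the zero subspace.

*Utility.* Let $\nu=\nu_{m'}$. We show that $U$ is $C(\beta+\nu/\Delta)$-useful. Every $U$ is 1-useful, so we may assume that $\beta$ is small. By Lemmas D.1 and D.2, with probability $0.99$ we have both $w:=\tan(Q)\le C\beta\le1$ and $\|M-\Sigma Q\|_2\le\nu$.

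Let $H=Q^\top\Sigma Q$ have eigenvalues $\mu_1\ge\dots\ge\mu_p$. Since $\|(I-QQ^\top)V_k\|_2\le w$, we have $V_k^\top QQ^\top V_k\succeq(1-w^2)I$. Together with $H\succeq Q^\top V_k\Lambda V_k^\top Q$, this gives $\mu_i\ge(1-w^2)\lambda_i$ for $i\le k$. By interlacing, $\mu_{k+1}\le\lambda_{k+1}$.

Let $P$ be a top-$k$ projector of $H$, and let $\hat P$ be the one found in Line 5. Put $x=\|P-\hat P\|_F$ and $y=\langle P-\hat P,H\rangle$. The matrix in Line 5 is within $\nu$ of $H$ in operator norm, so

$$y\le\sqrt{2k}\,\nu x\le\Delta x^2/4+2k\nu^2/\Delta.$$

The matrix $H+w^2\lambda_kP$ has $k$-th gap at least $\Delta$. Lemma A.5 thus gives $\Delta x^2/2\le y+kw^2\lambda_k$. Combining the two inequalities yields $y\le kw^2\lambda_k+4k\nu^2/\Delta$. Since $\Delta\le\lambda_k$,

$$\langle UU^\top,\Sigma\rangle=\sum_{i\le k}\mu_i-y\ge\Big(1-2w^2-\frac{4\nu^2}{\Delta^2}\Big)\sum_{i\le k}\lambda_i.$$

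Finally, $m=\Theta(n/(\kappa\ell^2))$, $m'=\Theta(n/\ell)$ and $\lambda_k=\kappa\Delta$. Substituting these gives

$$\beta+\frac\nu\Delta\le\ell^{O(1)}\,\frac\sigma\Delta\left(\sqrt{\frac{dk}{bn}}+g\sqrt\kappa\,\frac{dk}{\phi n}\right).$$

For $N=\infty$ we have $g\le\sqrt{\ell\log(e/\delta)}$, which is the stated dependence on $\delta$. □
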